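# Sharp Dissipation Rates and Storage Function Degrees in Linear Economic Model Predictive Control with State-Independent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strong a dissipation inequality can be in economic model predictive control of linear systems with polytopic constraints and a smooth, strongly convex input cost. In such problems the optimal steady states may form a continuum. To a problem with $n$ states we attach an integer $p$ between $2$ and $2n$, computable by rank tests. If $p\ge3$ and Slater and rank conditions hold, then every dissipation rate is $O(r^p)$ and every polynomial storage function has degree at least $2\lceil p/2\rceil$. Both bounds are attained under strict complementarity, provided that there is no cost-free undamped oscillation. This last condition is necessary for a bounded storage function to exist. Every $p\ge2$ occurs with quadratic costs and box constraints, and a chain of $n$ integrators has $p=2n$. Hence no fixed degree can replace, in general, the linear storage function proposed by Arastou, Wang and Weyer. For their water network model with an input-change penalty, degree four suffices, and it can be necessary even for one tank.

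## 1 Introduction

Convergence proofs for economic model predictive control (EMPC) usually rest on strict dissipativity (Angeli et al., 2012). One looks for a storage function $\lambda$ that turns the economic cost into a rotated cost of size at least $\rho(r)$, where $r$ is the distance from optimal operation. The rate $\rho$ governs the resulting transient estimates. The complexity of $\lambda$ governs how hard the property is to verify.

Arastou et al. (2026) study costs that depend only on the input, as in water distribution networks (WDNs). They prove convergence to the set of optimal steady states under strict dissipativity with respect to that set. For linear systems, their Proposition 4 asserts that a Lagrange multiplier supplies a linear storage function. Their Proposition 5 uses the same argument for an input-change penalty. However, the resulting rotated cost can vanish outside the optimal set. This raises the question of which storage functions and rates are actually available.

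We answer it for polytopic constraints and smooth, strongly convex costs, in terms of an integer $p$ called the dissipation index. The main contributions are:

- **Lower bounds.** Under Slater and rank conditions, and for $p\ge3$, no storage function gives a rate better than $r^p$, and no polynomial of degree below $2\lceil p/2\rceil$ gives any rate at all (Theorem 1).
- **Matching constructions.** Under strict complementarity and a necessary spectral condition, a Lipschitz storage function attains $r^p$, and a polynomial storage function of degree at most $2\lceil p/2\rceil$ exists (Theorem 2).
- **Applications.** We obtain a horizon-independent transient bound for EMPC, which is sharp for inexact solvers at interior optima with $p\ge3$. We also obtain a quartic storage function for the periodic WDN model.

For linear dynamics and a cost that is strictly convex in both state and input, a linear storage function suffices under a Slater condition (Diehl et al., 2011; Damm et al., 2014). The closest results to ours are those of Grüne and Guglielmi (2018) and their extension to boundary steady states by Li and Guglielmi (2023). They obtain a quadratic storage function and a quadratic rate when the cost observes every mode on the unit circle. That condition makes the optimal steady state unique. Pighin and Sakamoto (2020) prove velocity turnpike estimates for unconstrained problems whose unobserved critical modes are all stationary. Here the unobserved modes may form Jordan chains, and constraints may be active.

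Dissipativity with respect to sets is surveyed by Müller (2019). Polynomial storage functions can be sought by sum-of-squares programming (Pirkelmann et al., 2019; Berberich et al., 2020). Theorem 1 shows that no fixed degree is enough for such a search, even for convex quadratic costs. Degree lower bounds for Lyapunov functions of nonlinear vector fields are given by Zhao et al. (2026). We know of no earlier determination of the optimal rate or the minimal storage degree in the present setting.

The exponent comes from the Gagliardo–Nirenberg inequality (Nirenberg, 1959), which is also used to prove obstructions to local controllability (Beauchard and Marbach, 2022). The minimal degree requires more than this integral inequality. We prove a pointwise version with a polynomial boundary term.

Section 2 defines the problem and the index. Section 3 proves the bounds, Section 4 treats the closed loop, Section 5 treats WDNs, and Section 6 concludes. The appendices construct storage functions for a chain of integrators.

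## 2 Problem Statement

Consider the system

$$x_{t+1}=Ax_t+Bu_t+d,\qquad z_t=(x_t,u_t)\in\mathcal Z=\mathcal X\times\mathcal U\subset\mathbb R^n\times\mathbb R^m.\tag{1}$$

We write $x^+=Ax+Bu+d$, $E=[A-I\;\;B]$ and $\Delta y_t=y_{t+1}-y_t$. The notation $f\lesssim g$ means $f\le Kg$ for a constant $K$. The positive constants $K$ and $\kappa$ may change from line to line.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact polytopes, and $\mathcal Z$ contains a steady state. The stage cost is $\ell(z)=c^\top z+\varphi(Cz)$, where $\varphi$ is strongly convex with Lipschitz gradient, and $C=[C_x\;\;C_u]$ with $C_u$ of full column rank.

A state-independent cost corresponds to $c=0$ and $C=[0\;\;I]$. The general form also covers input-change penalties. Periodic problems take this form after lifting.

Let $\ell^s$ be the least cost of a steady state in $\mathcal Z$. Let $\mathcal Z^s$ be the set of minimisers, $\mathcal X^s$ its projection onto $\mathcal X$, and $\|z\|_{\mathcal Z^s}$ the distance from $z$ to $\mathcal Z^s$.

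**Definition 1.** A function $\lambda:\mathcal X\to\mathbb R$ is a *storage function with rate* $\rho$ if $\rho$ is of class $\mathcal K$ and

$$\lambda(x)-\lambda(x^+)+\ell(z)-\ell^s\ \ge\ \rho(\|z\|_{\mathcal Z^s})\tag{2}$$

for all $z\in\mathcal Z$ with $x^+\in\mathcal X$.

We move the origin to a relative interior point of $\mathcal Z^s$ and subtract a constant from $\ell$, so that $d=0$ and $\ell^s=0$. Describe $\mathcal Z$ by linear inequalities with nonzero normals, and let $Gz\ge0$ collect those active at the origin. These are exactly the inequalities that are tight on all of $\mathcal Z^s$. The matrix $G$ may have no rows.

Since the constraints are linear, there are multipliers with $\nabla\ell(0)=E^\top\mu+G^\top\nu$ and $\nu\ge0$. The cost rotated by $\mu^\top x$ is

$$L(z)=\ell(z)-\mu^\top Ez=\nu^\top Gz+\varphi(Cz)-\varphi(0)-\nabla\varphi(0)^\top Cz.$$

It satisfies

$$0\le L(z)\lesssim\|Gz\|+\|Cz\|^2\qquad\text{on }\mathcal Z.\tag{3}$$

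If $\lambda(x)=\mu^\top x+V(x)$, then the left side of (2) equals $L(z)+V(x)-V(x^+)$.

The next assumption is used for the lower bounds, and the two after it for the constructions.

**Assumption 2.** There is a steady state $\hat z$ in the interior of $\mathcal Z$, and $\operatorname{rank}E=n$.

**Assumption 3** (strict complementarity). The multipliers can be chosen with every entry of $\nu$ positive.

With this choice, $L(z)\gtrsim\|Gz\|+\|Cz\|^2$ on $\mathcal Z$.

**Assumption 4.** If $z\in\mathbb C^{n+m}$ satisfies $Gz=0$, $Cz=0$ and $Ax+Bu=sx$ with $|s|=1$ and $s\ne1$, then $z=0$.

**Remark 1.** Assumption 4 holds whenever a bounded storage function exists. Indeed, small multiples of the real and imaginary parts of $s^tz$ are trajectories in $\mathcal Z$ with $L=0$. Summing (2) shows that both approach $\mathcal Z^s\subset\ker E$. Thus $s^t(s-1)x\to0$, so $x=0$. Then $Cz=0$ gives $u=0$.

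**Definition 2.** The *dissipation index* $p$ is the largest integer $p\ge3$ for which $x_{t+1}=Ax_t+Bu_t$, with the constraints ignored, has a solution that is polynomial in $t$ and satisfies

$$\deg z_t=p-1,\qquad Gz_t\equiv0,\qquad \deg Cz_t<\lfloor p/2\rfloor.$$

If there is no such integer, then $p=2$. Throughout, $q=\lceil p/2\rceil$.

Write $z_t=\sum_{j<p}\binom tj z^j$ with $z^j=(x^j,u^j)$, and put $x^p=0$. The conditions become

$$Ez^j=x^{j+1},\qquad Gz^j=0,\qquad Cz^j=0\ \text{ for }j\ge\lfloor p/2\rfloor,\qquad z^{p-1}\ne0.\tag{4}$$

Their solvability is a rank test.

Let $C_u^\dagger$ be a left inverse of $C_u$ and set $F=-C_u^\dagger C_x$, so that $u-Fx=C_u^\dagger Cz$. For a state-independent cost, $F=0$.

**Proposition 1.** Let Assumption 1 hold, and let $k\ge0$ be the size of the largest Jordan block of $A+BF$ at the eigenvalue $1$. Then $p\le\max\{2,2k\}\le2n$. If the cost is state-independent, $\operatorname{rank}E=n$, and $\mathcal Z^s$ meets the interior of $\mathcal Z$, then $p=\max\{2,2k\}$.

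**Proof.** If $z_t$ is as in Definition 2, then $\Delta^{\lfloor p/2\rfloor}z_t$ is a solution of degree $q-1$ that is annihilated by $C$. It therefore satisfies $u=Fx$ and $x^+=(A+BF)x$. This forces $q\le k$.

For the second claim, $G$ has no rows and we may assume $k\ge2$. Take a polynomial solution of degree $k-1$ with $u\equiv0$. Since $E$ is onto, we can prepend $k$ vectors to its list of coefficients while keeping $Ez^j=x^{j+1}$. This gives (4) with $p=2k$. $\square$

**Example 1.** Let $n\ge2$ and $\mathcal X=[-1,1]^n$. Consider $x_i^+=x_i+x_{i+1}$ for $i<n$, and $x_n^+=x_n+u$.

(a) If $|u|\le1$ and $\ell=u^2$, then Proposition 1 gives $p=2n$.

(b) Let $u=u_1-u_2$ with $u_1,u_2\in[0,1]$, and let $\ell=u_1+u_2+u_1^2+u_2^2$. Then $Gz=Cz=(u_1,u_2)$, $\mu=0$ and $\nu=(1,1)$. The largest degree of an unforced solution is $n-1$, so $p=n$.

Assumptions 1–4 hold in both cases.

## 3 Dissipation Rate and Storage Degree Analysis

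We first obtain lower bounds by testing (2) on slow motions near $\mathcal Z^s$. We then attain them by reducing the system to chains of integrators.

### 3.1 Lower bounds

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $p\ge3$. There is a polynomial vector $\Gamma(s)=(\Gamma_x(s),\Gamma_u(s))$ such that

$$E\Gamma(s)=s\Gamma_x(s),\qquad\Gamma_x(0)\ne0,\qquad s^p\mid G\Gamma(s),\qquad s^q\mid C\Gamma(s).\tag{5}$$

Moreover, there is $\beta>0$ with the following property. For each smooth $\eta:\mathbb R\to[-\beta,\beta]$ with bounded derivatives, there is $K_\eta\ge0$ such that, for all small $\omega>0$,

$$z_t=\Gamma(\Delta)y_t+K_\eta\,\omega^p\hat z,\qquad y_t=\eta(\omega t),\tag{6}$$

is a trajectory in $\mathcal Z$ with $L(z_t)=O(\omega^p)$ uniformly in $t$. If $G$ has no rows, one can take $K_\eta=0$.

**Proof.** Take a solution of (4). Put $\Gamma^0(s)=\sum_{j<p}z^js^{p-1-j}$ and $I_x=[I\;\;0]$. Then $(E-sI_x)\Gamma^0(s)=-s^px^0$, $G\Gamma^0=0$ and $s^q\mid C\Gamma^0$. With a right inverse $E^\dagger$ of $E$, define the polynomial

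$$\Gamma(s)=\det(I-sI_xE^\dagger)\Big[\Gamma^0(s)+s^pE^\dagger(I-sI_xE^\dagger)^{-1}x^0\Big].$$

Since $(E-sI_x)E^\dagger=I-sI_xE^\dagger$, we have $(E-sI_x)\Gamma=0$. Both divisibility properties hold. The vector $\Gamma(0)=z^{p-1}$ is nonzero and lies in $\ker C$, so its state part is nonzero. This proves (5).

By (5) and $E\hat z=0$, the sequence (6) satisfies $\Delta x_t=Ez_t$, so it solves the dynamics. We have $\Delta^iy_t=O(\omega^i)$, and every entry of $G\hat z$ is positive. Hence a large $K_\eta$ ensures $Gz_t\ge0$. Since $z_t=\Gamma(0)y_t+O(\omega)$, the other constraints hold for a small fixed $\beta$ and all small $\omega$. Finally, $Gz_t=O(\omega^p)$ and $Cz_t=O(\omega^q)$, so (3) gives $L(z_t)=O(\omega^p)$. $\square$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $p\ge3$. Suppose that $\lambda$ is a storage function with rate $\rho$.

(a) Without any regularity assumption on $\lambda$, we have $\rho(r)=O(r^p)$ as $r\to0$.

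(b) If $\lambda$ is a polynomial, then $\deg\lambda\ge2q$ and $\rho(r)=O(r^{2q})$.

**Proof.** (a) Use (6) with $\eta=\beta\sin$ and $\omega=2\pi/M$ for a large integer $M$. The trajectory is $M$-periodic, and

$$Ez_t=\beta\omega\cos(\omega t)\,\Gamma_x(0)+O(\omega^2).$$

Since $\|Ez\|\lesssim\|z\|_{\mathcal Z^s}$, at least half of the times in a period satisfy $\|z_t\|_{\mathcal Z^s}\ge\kappa\omega$. Summing (2) over a period cancels the storage terms and gives

$$\tfrac M2\,\rho(\kappa\omega)\le\sum_{t=0}^{M-1}L(z_t)\lesssim M\omega^p.$$

Monotonicity of $\rho$ extends this bound to all small $r$.

(b) Put $V=\lambda-\mu^\top x$ and write $\Gamma_x(s)=\sum_i\Gamma_{x,i}s^i$. Define a polynomial in independent variables $Y_0,Y_1,\dots$ by

$$\Psi(Y)=V\Big(\sum_i\Gamma_{x,i}Y_i\Big)-V(0).$$

Give $Y_i$ the *weight* $i$, and let $D=\sum_iY_{i+1}\,\partial/\partial Y_i$ be the formal time derivative. We first show that every monomial of $\Psi$ has weight at least $p-1$.

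Suppose that the nonzero component $\Psi_j$ of least weight has weight $j<p-1$. It is not constant, because $\Psi(0)=0$. Along (6), we have $\Delta^iy_t=\omega^i\eta_i(\omega t,\omega)$, where $\eta_i$ is smooth and $\eta_i(\cdot,0)=\eta^{(i)}$. The offset in (6) changes $V$ by $O(\omega^p)$. Therefore

$$V(x_1)-V(x_0)=\omega^{j+1}(D\Psi_j)\big(\eta(0),\eta'(0),\dots\big)+O(\omega^{j+2}).$$

By (2), the left side is at most $L(z_0)=O(\omega^p)$. Any finite list of derivatives with $|\eta(0)|<\beta$ is realised by an admissible $\eta$. Hence $D\Psi_j\le0$ whenever $|Y_0|<\beta$.

Let $Y_i$ be the last variable on which $\Psi_j$ depends. Then $D\Psi_j$ is affine in $Y_{i+1}$, with the nonzero polynomial coefficient $\partial\Psi_j/\partial Y_i$. It therefore takes positive values with $|Y_0|<\beta$, which is a contradiction.

It follows that $\Psi(y,v,0,\dots)=\sum_{i\ge p-1}v^i\psi_i(y)$ for some polynomials $\psi_i$. Now consider the solution $z_t=\Gamma(\Delta)(y+tv)$. Since $p,q\ge2$, (5) gives $Gz_t=0$, $Cz_t=0$ and $Ez_t=v\Gamma_x(0)$. For small $y$ and $v$, both $z_0$ and $z_1$ lie in $\mathcal Z$, and $L(z_0)=0$. Thus (2) yields

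$$\rho(\kappa|v|)\le\sum_{i\ge p-1}v^i\big(\psi_i(y)-\psi_i(y+v)\big).\tag{7}$$

In particular, some $\psi_i$ is not constant. Take the least such $i$, and a small $y$ with $\psi_i'(y)\ne0$. The right side of (7) is $-\psi_i'(y)v^{i+1}+O(v^{i+2})$, and it is positive for both signs of $v$. So $i+1$ is even and at least $p$, which means $i+1\ge2q$. Consequently $\deg V\ge\deg\Psi\ge i+1\ge2q$, and (7) gives $\rho(r)=O(r^{2q})$. $\square$

**Remark 2.** The proof also applies when (2) uses $\|x\|_{\mathcal X^s}$ in place of $\|z\|_{\mathcal Z^s}$. Indeed, $\|z\|_{\mathcal Z^s}\lesssim\|x\|_{\mathcal X^s}+\|Cz\|$, and $Cz$ is $O(\omega^2)$ or zero on the test trajectories. Example 1(a) satisfies the hypotheses of Proposition 4 of Arastou et al. (2026) with period one, yet it has no polynomial storage function of degree below $2n$.

### 3.2 Storage functions that attain the bounds

The next lemma extracts a chain of length $P$ from the system. The cost controls errors in the first half of the chain quadratically. The active constraints control errors in the second half linearly.

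**Lemma 2.** Let Assumptions 1, 3 and 4 hold, and let $P\ge p$ be an integer. There are a quadratic form $V_0(x)$, a linear map $w(z)$, and linear maps $\xi_0,\dots,\xi_{P-1}:\mathbb R^n\to\mathbb R^n$ with the following properties. Put $\xi_P=0$ and $e_j=\xi_j(x^+)-\xi_j(x)-\xi_{j+1}(x)$. Then, for all $z\in\mathcal Z$,

$$L(z)+V_0(x)-V_0(x^+)\gtrsim\|Gz\|+\|w\|^2,\tag{8}$$

$$\|e_j\|\lesssim\|w\|\ \text{ for }j<\lfloor P/2\rfloor,\qquad\|e_j\|\lesssim\|Gz\|\ \text{ for }j\ge\lfloor P/2\rfloor,\tag{9}$$

$$\|z\|_{\mathcal Z^s}\lesssim\|\xi_1(x)\|+\|w\|.\tag{10}$$

**Proof.** *Step 1: the quadratic part.* This step adapts the quadratic storage construction of Grüne and Guglielmi (2018) to a quotient space. Put

$$Hz=(Gz,Cz),\qquad \hat A=A+BF,\qquad \hat Hx=H(x,Fx),\qquad \tilde u=u-Fx.$$

Then $\|\tilde u\|+\|\hat Hx\|\lesssim\|Hz\|$, and $\|Hz\|^2\lesssim L(z)$ on $\mathcal Z$.

Let $\mathcal N$ be the intersection of the unobservable subspace of $(\hat H,\hat A)$ with the generalised eigenspace of $\hat A$ at $1$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Set $x_\perp=x-\Pi x$ and $w=(\tilde u,x_\perp)$.

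Let $A_\perp$ be the map induced by $\hat A$ on $\mathbb R^n/\mathcal N\cong\mathcal N^\perp$. The unobservable eigenvalues of $(\hat H,A_\perp)$ are those of $(\hat H,\hat A)$ other than $1$. By Assumption 4, none lies on the unit circle. Hence there is a gain $K_o$ such that $A_o=A_\perp-K_o\hat H$ has no eigenvalue on the unit circle.

Solving Lyapunov equations on the stable and antistable subspaces of $A_o$ gives a quadratic form $Q$ with $Q(x_\perp)-Q(A_ox_\perp)\gtrsim\|x_\perp\|^2$. Since $x_\perp^+=A_ox_\perp+O(\|Hz\|)$, we obtain

$$Q(x_\perp)-Q(x_\perp^+)\ge\kappa\|x_\perp\|^2-K\|Hz\|^2.$$

A small positive multiple of $Q(x_\perp)$ therefore satisfies (8).

The map $J=(\hat A-I)|_{\mathcal N}$ is nilpotent, and

$$Ez=J\Pi x+O(\|w\|),\qquad Hz=O(\|w\|).\tag{11}$$

*Step 2: the chain.* Put $a=\lfloor P/2\rfloor$ and $b=P-a$. Take $z^0,\dots,z^{b-1}\in\ker G$ and $x^b\in\mathcal N$. We claim that

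$$Ez^j=x^{j+1}\ \text{ for all }j<b\quad\Longrightarrow\quad J^ax^b=0.$$

To see this, put $z^{b+i}=(J^ix^b,FJ^ix^b)$ for $i\ge0$. These vectors lie in $\ker H$. Hence $z_t=\sum_j\binom tjz^j$ is a polynomial solution with $Gz_t\equiv0$ and $\deg Cz_t<b=\lfloor(P+1)/2\rfloor$. If $J^ax^b\ne0$, its degree is at least $P$. Definition 2 would then give $p\ge P+1$, a contradiction.

A linear map that vanishes on the kernel of another factors through it. So there are matrices $\Lambda_j$ with

$$J^ax^b=\sum_{j<b}\Lambda_j\,(x^{j+1}-Ez^j)$$

for all $z^0,\dots,z^{b-1}\in\ker G$ and $x^b\in\mathcal N$. Set $\Lambda_{-1}=0$. Varying one argument at a time gives

$$\Lambda_{b-1}=J^a\ \text{ on }\mathcal N,\qquad\Lambda_jEz=\Lambda_{j-1}x\ \text{ for }z\in\ker G.\tag{12}$$

Define $\xi_j=J^j\Pi$ for $j<a$, and $\xi_j=\Lambda_{P-1-j}$ for $a\le j<P$. For $j\ge a$, the linear map $z\mapsto e_j$ vanishes on $\ker G$ by (12), so $e_j=O(\|Gz\|)$. For $j<a$, (11) gives $\xi_j(x^+)-\xi_j(x)=J^{j+1}\Pi x+O(\|w\|)$. Also $\xi_a(x)=J^a\Pi x+O(\|w\|)$ by (12). This proves (9).

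*Step 3: the distance.* On steady states $\ell=L$, so $\mathcal Z^s=\{z\in\mathcal Z:Ez=0,\ Hz=0\}$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining relations. Hence $\|z\|_{\mathcal Z^s}\lesssim\|Ez\|+\|Hz\|$ on $\mathcal Z$. Now (10) follows from (11) and $J\Pi x=\xi_1(x)+O(\|w\|)$. $\square$

It remains to treat a scalar chain. For $\xi,\xi^+\in\mathbb R^P$, with coordinates indexed from $0$ and with $\xi_P=0$, put

$$e_j=\xi_j^+-\xi_j-\xi_{j+1},\qquad\sigma(\xi,\xi^+)=\sum_{j<\lfloor P/2\rfloor}e_j^2+\sum_{j\ge\lfloor P/2\rfloor}|e_j|.$$

**Lemma 3.** Let $P\ge2$, and let $\mathcal B\subset\mathbb R^P$ be a ball. There are $\kappa>0$ and a Lipschitz function $S$ on $\mathcal B$ such that

$$S(\xi)-S(\xi^+)+\sigma(\xi,\xi^+)\ge\kappa|\xi_1|^P\qquad\text{for all }\xi,\xi^+\in\mathcal B.\tag{13}$$

If $P$ is even, then $S$ can be taken to be a polynomial of degree at most $P$.

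The two assertions are proved in Appendices A and B, respectively.

**Theorem 2.** Let Assumptions 1, 3 and 4 hold.

(a) There is a Lipschitz storage function with rate $\kappa r^p$.

(b) There is a polynomial storage function of degree at most $2q$ with rate $\kappa r^{2q}$.

**Proof.** Apply Lemma 2, with $P=p$ for (a) and $P=2q$ for (b). Let $\xi^{(i)}(x)\in\mathbb R^P$ list the $i$-th coordinates of $\xi_0(x),\dots,\xi_{P-1}(x)$. Take $S$ from Lemma 3, for a ball containing every $\xi^{(i)}(x)$ and $\xi^{(i)}(x^+)$ with $z\in\mathcal Z$. Define

$$\lambda(x)=\mu^\top x+V_0(x)+\theta\sum_{i=1}^nS(\xi^{(i)}(x)).$$

By (9), the sum of the $n$ terms $\sigma$ is $O(\|Gz\|+\|w\|^2)$. For small $\theta>0$, (8) and (13) therefore bound the left side of (2) from below by a positive multiple of $\|w\|^2+\|\xi_1(x)\|^P$. Since $w$ is bounded and $P\ge2$, the result follows from (10). $\square$

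**Corollary 1.** Let Assumptions 1–4 hold, and let $p\ge3$. The least exponent $p'$ for which some $\kappa r^{p'}$ is a rate equals $p$. The least degree of a polynomial storage function equals $2\lceil p/2\rceil$. If $p$ is odd, the optimal exponent is attained by a Lipschitz storage function but by no polynomial.

**Proof.** Combine Theorems 1 and 2. $\square$

**Remark 3.** Assumption 3 enters only through the bound $L\gtrsim\|Gz\|+\|Cz\|^2$. Without it, Theorem 2 still holds if $G$ is replaced, in Assumption 4 and Definition 2, by its rows with positive multipliers. The resulting index may exceed the one in Theorem 1.

## 4 Consequences for the closed loop

The scheme of Arastou et al. (2026) minimises the cost over $N$ steps subject to (1) and the terminal constraint $x_{N|t}\in\mathcal X^s$. Denote its optimal value by $J_N^*(x)$. A plan can be extended by resting at its terminal state. Since $\ell^s=0$, it follows that $J_N^*(x)$ is nonincreasing in $N$.

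The usual convergence argument needs only that each plan is no worse than the shifted previous plan. Call a closed-loop trajectory a *$\delta$-run* if its plans are feasible, have this property, and cost at most $\delta$ more than the optimum. The exact scheme has $\delta=0$. Let $\tau(r)$ be the number of times $t$ with $\|z_t\|_{\mathcal Z^s}\ge r$.

**Proposition 2.** Let Assumption 1 hold.

(a) Let Assumptions 3 and 4 hold, let $x_0$ be feasible for the horizon $N_0$, and let $\delta\ge0$. There is $K$ such that $\tau(r)\le Kr^{-p}$ for all $r>0$, all $N\ge N_0$ and all $\delta$-runs from $x_0$.

(b) Let Assumption 2 hold, let $p\ge3$, and let $\mathcal Z^s$ meet the interior of $\mathcal Z$. For each $\delta>0$ there is $\kappa>0$ with the following property. For each small $r$ and all sufficiently large $N$, some $\delta$-run from $x_0=0$ has $\tau(r)\ge\kappa r^{-p}$.

**Proof.** (a) Take $\lambda$ from Theorem 2(a), and put $\bar\lambda=\max_{\mathcal X}\lambda-\min_{\mathcal X}\lambda$. Let $\mathcal J_t$ be the cost of the plan at time $t$. Then $\mathcal J_{t+1}\le\mathcal J_t-\ell(z_t)$. Summing (2) along a plan gives $\mathcal J_t\ge-\bar\lambda$. Summing it along the run then gives

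$$\kappa\sum_t\|z_t\|_{\mathcal Z^s}^p\le\mathcal J_0+2\bar\lambda\le J_{N_0}^*(x_0)+\delta+2\bar\lambda.$$

(b) Since $L\ge0$, the values $J_N^*(0)$ decrease to a finite limit $J_\infty$. Choose $N_0$ with $J_{N_0}^*(0)\le J_\infty+\delta/2$.

Use (6) with $K_\eta=0$ and a nonzero $\eta$ supported in $[1,2]$. This is an excursion from the origin to itself with cost $O(\omega^{p-1})$. It spends at least $\kappa/\omega$ steps at distance at least $\kappa\omega$ from $\mathcal Z^s$. Put $\omega=r/\kappa$. The excursion can be repeated a number of times of order $\delta\omega^{1-p}$ at total cost at most $\delta/2$. Afterwards, follow an optimal plan of length $N_0$ and rest at its endpoint.

The resulting trajectory has $\tau(r)\gtrsim\delta r^{-p}$ and total cost at most $J_\infty+\delta$. Let $N$ exceed the length of its transient, and use its windows of length $N$ as plans. Each is feasible and is the shift of its predecessor. If one could be improved by more than $\delta$, then prefixing the past would give a plan from the origin with cost below $J_\infty$. This is impossible, so the trajectory is a $\delta$-run. $\square$

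Part (b) needs $\delta>0$. The exact closed loop may converge faster.

## 5 Case study: periodic water distribution networks

Arastou et al. (2026) model the Richmond network by

$$x_{t+1}=x_t+B_uu_t+B_dd_t,\qquad\ell_t=\alpha_t^\top u_t+(u_t-u_{t-1})^\top W(u_t-u_{t-1}).\tag{14}$$

The levels $x_t$ and the flows $u_t$ have box constraints. The demands $d_t$ and the prices $\alpha_t$ share a period, $W\succ0$, and $B_u$ is invertible. Following their Appendix B, we lift over one period and add the last input to the state. If a feasible periodic operation exists, the result satisfies Assumption 1, with $Cz$ listing the input changes in a period.

**Proposition 3.** Consider the lifted form of any model (14) with the stated properties and a feasible periodic operation.

(a) There is a polynomial storage function of degree at most four with rate $\kappa r^4$.

(b) Suppose that some periodic operation satisfies all bounds strictly. Suppose also that, in some optimal periodic operation, one pump and the tanks it acts on stay strictly within their bounds. Then every rate is $O(r^4)$, and no polynomial of degree at most three is a storage function.

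**Proof.** (a) Consider a solution of the homogeneous lifted system with $Cz\equiv0$. Its flows are constant, so it is affine in time from the second period on. Hence Assumption 4 holds for any choice of $G$. The first argument in the proof of Proposition 1 also gives $q\le2$ for any choice of $G$. Now apply Theorem 2(b) and Remark 3.

(b) Since $B_u$ is invertible, the homogeneous lifted system can be steered to zero from every state. It therefore has no nonzero conserved linear quantity, which means $\operatorname{rank}E=n$. Thus Assumption 2 holds.

Let $\mathbf e$ be the coordinate vector of the pump in question. The homogeneous solution

$$x_t=t^3B_u\mathbf e,\qquad u_t=(3t^2+3t+1)\mathbf e$$

has degree three, and its input changes have degree one. Lifting preserves these degrees. The solution moves only coordinates whose bounds are inactive at the origin, so $Gz\equiv0$. Hence $p=4$, and Theorem 1 applies. $\square$

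Thus, for this model, the strict dissipativity asserted in their Proposition 5 does hold. Under the conditions in (b), a polynomial storage function must be at least quartic.

**Example 2.** Take one tank with unit demand and constant price $\alpha$, and let $v$ be the previous input:

$$x^+=x+u-1,\quad v^+=u,\quad|x|\le1,\quad u,v\in[0,2],\quad\ell=\alpha u+(u-v)^2.$$

Here $\mathcal Z^s=\{u=v=1\}$. The multiplier term $\alpha x$ gives the rotated cost $(u-v)^2$, which also vanishes when $u=v\ne1$. A storage function of minimal degree is

$$\lambda(x,v)=\alpha x-\tfrac1{15}\,x(v-1)^3.$$

To check this, put $a=v-1$ and $b=u-1$. Since $|a|,|b|\le1$,

$$|b^3-a^3|\le3b^2|b-a|+3(b-a)^2\le\tfrac12b^4+\tfrac{15}2(b-a)^2.$$

The left side of (2) is therefore

$$(b-a)^2+\tfrac1{15}\big(b^4+x(b^3-a^3)\big)\ \ge\ \tfrac12(u-v)^2+\tfrac1{30}(u-1)^4.$$

## 6 Conclusion

A continuum of optimal steady states can allow slow motions at very little cost. Under Assumptions 1–4, the index $p$ measures this effect. For $p=2$, a quadratic storage function gives a quadratic rate. For $p\ge3$, the optimal rate is $r^p$ and the minimal polynomial degree is $2\lceil p/2\rceil$. Both the exponent and the degree can reach twice the state dimension. The exact values without strict complementarity, or with non-polyhedral constraints, are not determined here.

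## Appendix A: A Lipschitz Storage Function for the Chain

This appendix proves the first assertion of Lemma 3. It combines a discrete form of the covering argument of Nirenberg (1959) with the available storage of Willems (1972).

Let $\xi(0),\dots,\xi(T)\in\mathcal B$, and put $\sigma_t=\sigma(\xi(t),\xi(t+1))$. Call a block of $h$ consecutive times *cheap* if the sum of $\sigma_t$ over its first $h-1$ times is at most $h^{1-P}$. We claim that $|\xi_1(t)|\lesssim1/h$ on a cheap block, with a constant depending only on $P$ and $\mathcal B$. For $h\le2P$ this follows from boundedness, so let $h>2P$.

Over the first $h-1$ times of the block,

$$\sum_t|e_j(t)|\le h^{-j}\qquad(0\le j<P).$$

For $j<\lfloor P/2\rfloor$, this holds because Cauchy–Schwarz bounds the sum by $h^{1-P/2}$. For the other $j$, the sum is at most $h^{1-P}$.

Let $\bar\xi$ solve the chain with $e=0$ and agree with $\xi$ at the first time $t_0$ of the block. On the block,

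$$|\xi_i(t)-\bar\xi_i(t)|\le\sum_{j\ge i}\sum_{s=t_0}^{t-1}\binom{t-1-s}{j-i}|e_j(s)|\le Ph^{-i}.$$

Thus $\bar\xi_0$ is a polynomial in $t$ of degree below $P$ that is uniformly bounded on the block. Lagrange interpolation at $P$ points with spacing $\lfloor h/P\rfloor$ shows that its derivative is $O(1/h)$ on $[t_0,t_0+h]$. Hence $\bar\xi_1=\Delta\bar\xi_0=O(1/h)$, and the claim follows.

Partition $\{0,\dots,T-1\}$ from left to right, each time taking the longest cheap block. A single time is always a cheap block. A block of length $h$ contributes $O(h^{1-P})$ to $\sum_t|\xi_1(t)|^P$. Unless it is the last block, it cannot be extended by one time, so the sum of $\sigma_t$ over all its times exceeds $(h+1)^{1-P}$. Therefore

$$\sum_{t<T}|\xi_1(t)|^P\le K\Big(1+\sum_{t<T}\sigma_t\Big).$$

Put $\kappa=1/K$ and define

$$S(\xi)=\sup\sum_{t<T}\big(\kappa|\xi_1(t)|^P-\sigma_t\big),$$

where the supremum is over all $T\ge0$ and all sequences in $\mathcal B$ with $\xi(0)=\xi$. Then $0\le S\le1$. Prefixing $\xi$ to sequences that start at $\xi^+$ gives (13). Only the first summand depends on $\xi$, and it is uniformly Lipschitz in $\xi$. Hence $S$ is Lipschitz. $\square$

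## Appendix B: A Polynomial Storage Function for the Chain

This appendix proves the second assertion of Lemma 3, with $P=2q$ for an arbitrary integer $q\ge1$. We use the variables $Y_i$, their weights, and the operator $D$ from the proof of Theorem 1. Treating integration by parts as polynomial algebra modulo the image of $D$ is in the spirit of Jüngel and Matthes (2006). The substitution in the next proof is the symbolic method of Gel'fand and Dikii (1975).

Let $\mathcal M_r$ be the set of monomials in $Y_0,Y_1,\dots$ of degree $r$ and weight $q$.

**Lemma 4.** Let $r\ge2$. Every monomial of degree $2r$ and weight $2q$ is the sum of a term $DV$, with $V$ homogeneous of degree $2r$, and a linear combination of products $mm'$ with $m\in\mathcal M_{r-j}$, $m'\in\mathcal M_{r+j}$ and $1\le j\le r-1$.

**Proof.** The linear map $s_1^{\gamma_1}\cdots s_{2r}^{\gamma_{2r}}\mapsto Y_{\gamma_1}\cdots Y_{\gamma_{2r}}$ turns multiplication by $\sum_is_i$ into $D$. For $I\subset\{1,\dots,2r\}$, put $\gamma(I)=\sum_{i\in I}\gamma_i$. Call a monomial $s^\gamma$ of degree $2q$ *split* if $\gamma(I)=q$ for some $I$ with $|I|\ne r$. Split monomials map to products of the required kind. It therefore suffices to show that split monomials and multiples of $\sum_is_i$ span all forms of degree $2q$.

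Suppose not. Use the inner product in which distinct monomials are orthogonal and $\langle s^\gamma,s^\gamma\rangle=\prod_i\gamma_i!$. Take a nonzero form $f$ of degree $2q$ orthogonal to that span. Then $f$ contains no split monomial. The adjoint of multiplication by $\sum_is_i$ is $\partial=\sum_i\partial/\partial s_i$, so $\partial f=0$. Equivalently, $f$ is invariant under a common translation of its variables.

For $|I|\ne r$, write $f=f^++f^-$ according to whether $\gamma(I)>q$ or $\gamma(I)<q$. The monomials of $\partial f^+$ have $\gamma(I)\ge q$, and those of $\partial f^-$ have $\gamma(I)<q$. Hence $\partial f^+=\partial f^-=0$. Replace $f$ by a nonzero part, and do this for each such $I$ in turn.

Call a set $I$ *heavy* if $\gamma(I)>\frac12\deg f$ for every monomial of $f$. Whenever $|I|\ne r$, exactly one of $I$ and its complement is now heavy. If $I$ and $I'$ are heavy, then every monomial of $f$ contains a variable indexed by $I\cap I'$, because

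$$\gamma(I)+\gamma(I')\le\deg f+\gamma(I\cap I').$$

Suppose that some heavy set has fewer than $r$ elements. Take a minimal one, $I$, and pick $i\in I$. The complement of $I\setminus\{i\}$ is heavy and meets $I$ only in $i$. Thus $f$ vanishes when $s_i=0$. Translation invariance gives $f=0$, a contradiction.

Hence all sets of size $r+1$ are heavy. Every pair $\{i,j\}$ is the intersection of two such sets. So $f$ vanishes when $s_i=s_j=0$, and by translation invariance whenever $s_i=s_j$. Therefore

$$f=\Omega f_1,\qquad\Omega=\prod_{i<j}(s_i-s_j),$$

where $f_1$ is a nonzero translation-invariant form.

The least value of $\gamma(I)$ among the monomials of a polynomial is additive under products. For $\Omega$ and $|I|=r+1$, it equals $r(r+1)/2$. Since $r\ge2$, this is at most $r(2r-1)/2=\frac12\deg\Omega$. Thus all sets of size $r+1$ are heavy for $f_1$ as well. The division by $\Omega$ can therefore be repeated indefinitely, which is impossible. $\square$

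**Lemma 5.** For each $R>0$ there are a constant $K_0$ and a polynomial $U(Y_0,\dots,Y_{q-1})$ of degree at most $2q$ such that

$$Y_1^{2q}+DU\le K_0Y_q^2\qquad\text{whenever }|Y_0|\le R.$$

**Proof.** For $q=1$, take $U=0$. Otherwise put $Q_r=\sum_{m\in\mathcal M_r}m^2$. Then

$$Q_1=Y_q^2,\qquad Q_q\ge Y_1^{2q},\qquad Q_r=Y_0^{2(r-q)}Q_q\ \text{ for }r\ge q.$$

For $2\le r\le q$, Lemma 4 gives a homogeneous $U_r$ of degree $2r$ such that $Q_r+DU_r$ is a linear combination of the products $mm'$. Thus $DU_r$ involves only $Y_0,\dots,Y_q$, so $U_r$ involves only $Y_0,\dots,Y_{q-1}$. Moreover,

$$Q_r+DU_r\le K\sum_{j=1}^{r-1}\sqrt{Q_{r-j}Q_{r+j}}.\tag{B.1}$$

Let $\chi(r)=\max\{q-r,0\}^2$. For $M>1$, put $\theta_r=M^{2\chi(r)}$ and $\bar Q=\sum_{r=1}^q\theta_rQ_r$. If $|Y_0|\le R$, then $\theta_rQ_r\lesssim\bar Q$ for $1\le r<2q$, with a constant independent of $M$.

Let $r\le q$ and $j\ge1$. The function $\chi$ is convex, is integer-valued at integers, and is not affine on $[r-j,r+j]$. Hence $\chi(r-j)+\chi(r+j)\ge2\chi(r)+1$, that is,

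$$\theta_r\le M^{-1}\sqrt{\theta_{r-j}\theta_{r+j}}.$$

Multiplying (B.1) by $\theta_r$ and summing gives

$$\bar Q-\theta_1Y_q^2+D\sum_{r=2}^q\theta_rU_r\le\frac KM\bar Q,$$

with $K$ independent of $M$. Take $M\ge2K$, $U=2\sum_r\theta_rU_r$ and $K_0=2\theta_1$. The result follows from $\bar Q\ge Y_1^{2q}$. $\square$

**Proof of the second assertion of Lemma 3.** We join $\xi$ to $\xi^+$ by a continuous-time path. Let $y=\Theta\xi$ list the derivatives of orders $0,\dots,P-1$ at $t=0$ of the polynomial $\sum_j\binom tj\xi_j$. The matrix $\Theta$ is upper triangular, and $y_0=\xi_0$. When $e=0$, passing from $\xi$ to $\xi^+$ shifts the argument of this polynomial by one. Hence $\Theta\xi^+$ is the sum of $\Theta e$ and the state reached from $y$ at time one by the unforced system

$$\dot y_j=y_{j+1}\ \ (j\ne q-1,\,P-1),\qquad\dot y_{q-1}=y_q+v,\qquad\dot y_{P-1}=g.$$

The last $q$ coordinates form a controllable chain with input $g$. Choose $g$ on $[0,1]$, depending linearly on $e_q,\dots,e_{P-1}$, to give these coordinates their required final values. Then choose $v$, depending linearly on $e$, to do the same for the first $q$ coordinates. This gives a uniformly bounded path from $\Theta\xi$ to $\Theta\xi^+$, with continuous inputs. Since $e$ is bounded, $|g|+v^2\lesssim\sigma$ along the path, where $\sigma=\sigma(\xi,\xi^+)$.

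Let $\tilde U=\sum_{j=0}^{q-1}(-1)^jy_{q+j}\,y_{q-1-j}$. Its time derivative telescopes:

$$\tfrac{d}{dt}\tilde U=y_q(y_q+v)+(-1)^{q-1}g\,y_0.$$

The $q$-th derivative of $y_0$ is $y_q+v$, and

$$(y_q+v)^2\le2y_q(y_q+v)+v^2\le2\tfrac d{dt}\tilde U+K\sigma.$$

Lemma 5, applied to $y_0$ and its derivatives, now gives

$$\dot y_0^{\,2q}+\tfrac d{dt}\big(U-2K_0\tilde U\big)\le K\sigma.$$

Put $\tilde S=(U-2K_0\tilde U)\circ\Theta$, a polynomial of degree at most $2q$. Integrating over $[0,1]$ and using Jensen's inequality yields

$$(\xi_1+e_0)^{2q}=(\xi_0^+-\xi_0)^{2q}\le\tilde S(\xi)-\tilde S(\xi^+)+K\sigma.$$

Finally, $e_0^{2q}\lesssim\sigma$. Hence a small positive multiple of $\tilde S$ satisfies (13). $\square$
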